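\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{Benign Autoencoders by Merging Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many generative models pass their input through a bottleneck of small dimension. Malamud, Xu and Didisheim account for this with a theorem on the ``benign autoencoder,'' the encoder-decoder pair that maximizes an expected quality score: its outputs lie on a Lipschitz manifold whose dimension is controlled by the Hessian of the score. We give a short, self-contained proof. The main step is to {\it merge} a few codes into one, which leaves the decoding of every surviving code unchanged. It needs no duality, no first order condition, and no density. We also prove the companion theorem on deterministic autoencoders. In place of an approximation by finite code spaces, we show that extreme points of the set of optimizers do not randomize.
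\end{abstract}

\section{Introduction}

An encoder with a narrow bottleneck throws information away, yet generative models often perform better with one. \citet{MXD}, henceforth MXD, explain this as follows. Suppose that the decoder is unbiased and that its output is judged by a smooth score $W$. Averaging the data raises the score in directions where $W$ is concave, so an optimal encoder should retain only the other directions. Their main result, Theorem~4.1, makes this precise for all optimal probabilistic autoencoders. Their Theorem~4.2 adds that, under a condition on $\nabla W$, a deterministic autoencoder is optimal, and it computes the dimensions of its image and fibers.\footnote{The appendix of MXD states the two results together as Theorem~B.1. We prove both.}

The original proof is much longer than this intuition suggests. For the first theorem, it passes to distributions over posterior distributions and truncates the data space. It then derives a first order condition from the implicit function theorem and an approximation theorem of \citet{KX}. For the second, it solves the problem with finitely many codes and a generic real analytic score, removes analyticity by one limit, and removes finiteness by another.\footnote{The last limit (Section~E.4 of MXD) extracts an $L^2$-convergent subsequence from a sequence of indicator functions. Such a subsequence need not exist in general, so that step needs a further argument. Proposition~\ref{pure} below makes it unnecessary.}

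In this paper, we work with the joint law of the data and the output, and with one operation: occasionally overwriting the code by a new symbol. When the decision to overwrite depends only on the code, the change in value can be computed exactly, and the first theorem follows in about a page. When it also depends on the data, the same operation produces a convex potential. An elementary lemma on the faces of a convex function then yields both a deterministic optimizer and the description of its fibers.

\section{Background}

As MXD point out, their problem is one of Bayesian persuasion \citep{KG} with a payoff that depends on the posterior mean. Their approach develops that of \citet{MS}. The idea of testing optimality by pooling two signals appears in \citet{RS}, for finitely many states. For a compact state space and a Lipschitz payoff, \citet{DK} prove that the dual problem is solved by a convex function that dominates $W$ and touches it at the optimal posterior means. This gives part (ii) of Theorem~\ref{main} for bounded data, at the cost of a dual attainment theorem. \citet{KMSW} and \citet{Wang} study the extreme points of the set of laws of the posterior mean. We use extreme {\it joint} laws instead.

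For quadratic $W$, a complete theory is given by \citet{KX} and \citet{KSa,KSb}. Lemma~\ref{exist} is the usual compactness argument, as in \citet{KSa}. Lemma~\ref{foc} is their variation, which MXD also use; localizing it removes the need for an approximation theorem. The passage from a cone condition to a Lipschitz graph goes back to \citet{Minty}; see also \citet{MPW}. We keep this step from MXD, along with their ideas of using far apart points for compactness and a symmetrized Lipschitz estimate for the exact dimension.

The extreme point argument is modeled on the proof of Lyapunov's theorem by \citet{Lin}, and its conclusion is a purification in the sense of \citet{DWW}. It needs some control of Lebesgue measure along the faces of a convex function. \citet{CD} prove a much stronger disintegration theorem. We do not invoke it: Lemma~\ref{faces} isolates the consequence we need and proves it directly. The proof contracts toward finitely many points, a device used by \citet{CD} and \citet{CDP}, and relies on the injectivity of monotone interpolation, as in \citet{McCann}.

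\section{Preliminaries on Codes and Outputs}

The data $X$ has law $p$ on an open set $\cX\subset\R^L$, and the target is $\cG(X)\in\R^L$. A {\it probabilistic autoencoder} consists of a code $Z$, which is a random element of a Borel space jointly distributed with $X$, and the decoder $\cD(Z)=\E[\cG(X)|Z]$. It is {\it deterministic} if $Z$ is a Borel function of $X$. We call $A=\cD(Z)$ the {\it output}.

Only the joint law of $(\cG(X),A)$ matters, and any such law can be realized by drawing $A$ conditionally on $\cG(X)$. We therefore rename $\cG(X)$ as $X$.\footnote{Nothing is lost. Theorem~\ref{main} will not require a density, so $\cG$ may be arbitrary there. In the second theorem, MXD take $\cG$ linear and invertible, and the assertions refer to the coordinate $\cG(x)$, as in their Theorem~C.4.} By the tower property,
\begin{equation}\label{unbiased}
\E[X|A]\ =\ A\,.
\end{equation}
Conversely, any $A$ satisfying \eqref{unbiased} is the output of the autoencoder with code $A$. Let $\cM$ be the set of laws of pairs $(X,A)$ satisfying $X\sim p$ and \eqref{unbiased}. A decoder is determined only up to a null set of codes. Thus, as in Section~H of MXD, the {\it autoencoded space} $\Xi$ is the support of the law of $A$.

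\section{Optimal Encoders}

\begin{definition}[Optimal Autoencoder]
An autoencoder is optimal if it maximizes $\E[W(A)]$ among all probabilistic autoencoders.
\end{definition}

\begin{assumption}\label{growth}
We have $W\in C^2(\R^L)$, and there is a convex $\Phi:\R^L\to\R$ with $\E[\Phi(X)]<\infty$ such that $\|a\|+|W(a)|\le\Phi(a)$ on the closed convex hull of $\supp p$.
\end{assumption}

This covers both cases allowed by MXD. For bounded data, take $\Phi$ constant. Their Assumption~C.3 provides a convex increasing $f$ and a constant $c$ with $|W(a)|\le c f(\|a\|^2)$ and $\E[\|X\|^2+f(\|X\|^2)]<\infty$; take $\Phi(a)=\|a\|+cf(\|a\|^2)$.

\subsection{An Example}\label{example}

Let $W(a)=-a_1a_2$, and let $X_1,X_2$ be i.i.d.\ lognormal with $\E[\sqrt{X_1}]=1$. Then $\rho=\sqrt{X_1X_2}$ has mean one and is independent of $X/\rho$. Hence, the output $X/\rho$ satisfies \eqref{unbiased}, and its value is $-1$. The function $g(x)=1-2\sqrt{x_1x_2}$ is convex and dominates $W$ on the positive quadrant, so every output satisfies
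\[
\E[W(A)]\ \le\ \E[g(A)]\ \le\ \E[g(X)]\ =\ -1\,.
\]
Equality forces $A_1A_2=1$ and forces $X$ to be proportional to $A$. Thus, $X/\rho$ is the unique optimal output. The autoencoded space is a branch of a hyperbola, and the data points sharing an output, called a {\it pool}, form a ray. The two dimensions match the one positive and one negative eigenvalue of the Hessian.

\subsection{Solution}

Let $H(a)$ be the Hessian of $W$, and let $\nu_+(a)$ and $\nu_-(a)$ count its non-negative and non-positive eigenvalues. Following MXD, we call $W$ {\it concave along rays} if there are $\eps,R_0>0$ such that $v^\top H(a)v<0$ whenever $\|a\|>R_0$ and $v\cdot a>(1-\eps)\|v\|\|a\|$.

\begin{theorem}[Dimension reduction]\label{main}
Under Assumption~\ref{growth}, an optimal autoencoder exists, and every optimal autoencoder has the following properties.
\begin{itemize}
\item[(i)] Near each $a\in\Xi$, the set $\Xi$ is contained in a Lipschitz graph of dimension $\nu_+(a)$. For each nonempty open $Q$, a single embedded Lipschitz manifold of dimension $\sup_Q\nu_+$ contains $\Xi\cap Q$, apart from a set of outputs of probability zero.
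\item[(ii)] $W$ is convex on $\Xi$: we have $W(\sum_k t_ka_k)\le\sum_k t_kW(a_k)$ for every finite convex combination of points $a_k\in\Xi$.
\item[(iii)] If $W$ is concave along rays, then $\Xi$ is compact.
\end{itemize}
\end{theorem}

For the second theorem, MXD assume that the inverse of $\nabla W$ has finitely many continuous branches. We only need Borel maps $G_1,G_2,\ldots:\R^L\to\R^L$ such that
\begin{equation}\label{branches}
\text{every $a\in\cX$ equals $G_i(\nabla W(a))$ for some $i$.}
\end{equation}

\begin{theorem}[Deterministic autoencoders]\label{det}
Suppose, in addition, that $\cX$ is convex, $p$ has a Lebesgue density, and \eqref{branches} holds. Then some optimal autoencoder is deterministic, so the deterministic and probabilistic problems have the same value. Its output is $A=\cA(X)$, where $\cA:\cX_0\to\Xi$ is a Borel map on a set $\cX_0\subset\cX$ with $p(\cX_0)=1$, and:
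\begin{itemize}
\item[(1)] Every level set of $\nabla W\circ\cA$ is convex. Almost surely, the one containing $X$ has dimension at most $\nu_-(A)$.
\item[(2)] The map $\nabla W\circ\cA$ is monotone.
\item[(3)] If $\nabla W$ is injective on $\cX$, then these level sets are the pools $\cA^{-1}(a)$, and $\cA(\cA(X))=\cA(X)$ almost surely.
\item[(4)] If $H$ is non-degenerate on $\cX$, so that $\nu_\pm$ are constant there, then the dimension in (1) is almost surely exactly $\nu_-$. Every Borel set of outputs of positive probability has positive $\nu_+$-dimensional Hausdorff measure. In particular, $\Xi\cap\cX$ has dimension exactly $\nu_+$.
\end{itemize}
We have $\cX_0=\cX$ if $\Xi$ is compact (for instance, if $\cX$ is bounded), and also if $p$ has full support in $\cX$ and the $G_i$ are continuous and finite in number.
\end{theorem}

\section{Discussion}

{\bf Limitations.} Two phrases in the statements of MXD need interpretation. First, ``manifold'' has the meaning it has in their proofs (Theorem~H.4 and Proposition~H.5): local inclusion in a Lipschitz graph, with exactness measured by Hausdorff dimension. The set $\Xi$ need not itself be a manifold. For $L=1$ and $W(a)=a^2$, it equals $\supp p$, which can be a Cantor set of positive measure.

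Second, ``almost surely'' refers to $p$. MXD use $p$-null and Lebesgue-null sets interchangeably, and the two agree when the density is positive on $\cX$. Without some condition on the support, $\cX_0$ cannot be replaced by $\cX$. Indeed, take $\cX=\R^2$ in Section~\ref{example}. Every version of $\nabla W\circ\cA$ is unbounded near $(1,0)$, whereas a monotone map defined on all of $\R^2$ is locally bounded.

\medskip\noindent
{\bf Conclusion.} The dimension bound has a single source: if $W$ were strictly concave between two outputs, it would pay to merge their codes. The density of the data matters only for removing randomization and for the finer results on dimension.

\appendix

\section{Plan of the Proof}

\begin{itemize}
\item Section~\ref{sec:main} contains the whole proof of Theorem~\ref{main}.
\item Section~\ref{sec:foc} attaches a convex potential to an optimal autoencoder.
\item Section~\ref{sec:pure} shows that extreme optimizers are deterministic.
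\item Section~\ref{sec:pools} proves the remaining claims of Theorem~\ref{det}.
\end{itemize}
No result of MXD is used. Beyond basic measure theory, we use the theorems of Prokhorov and Krein--Milman, the extension of Lipschitz maps, and the following facts \citep[Theorems~24.7 and~25.5]{Rock}. In the interior of its domain, a convex function has locally bounded subgradients and is differentiable almost everywhere, and its gradient is continuous on the set where it exists. A {\it rational ball} is a closed ball with rational center and radius.

\section{Where Do the Outputs Live? Proof of Theorem~\ref{main}}\label{sec:main}

\begin{lemma}[Existence]\label{exist}
The optimal laws form a nonempty, convex, weakly compact subset of $\cM$.
\end{lemma}

\begin{proof}
The set $\cM$ contains the law of $(X,X)$. By Jensen's inequality,
\[
\E[(\Phi(A)-n)^+]\ \le\ \E[(\Phi(X)-n)^+]\ \to\ 0\qquad(n\to\infty),
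\]
so $X$, $A$ and $W(A)$ are uniformly integrable over $\cM$. Hence, $\cM$ is tight, and the quantities $\E[W(A)]$ and $\E[\varphi(A)(X-A)]$, for bounded continuous $\varphi$, pass to weak limits. They are linear in the law, and \eqref{unbiased} says that the latter all vanish. Thus, we are maximizing a continuous affine function on a compact convex set.
\end{proof}

Fix an optimal pair $(X,A)$.

\begin{proof}[Proof of (ii)]
For $r>0$, the events $N_k=\{\|A-a_k\|<r\}$ have positive probability. Put
\begin{equation}\label{weight}
h\ =\ \sum_k t_k\,\frac{{\bf 1}_{N_k}}{\PP(N_k)}\,,
\end{equation}
so that $\E[h]=1$, and take $\eps>0$ with $\eps h<1$. Given $(X,A)$, replace the code $A$ by a new symbol $*$ with probability $\eps h$. Since $h$ is a function of $A$, a surviving code still decodes to $A$. The symbol $*$ has probability $\eps$ and decodes to $\E[hX]=\E[hA]$. By optimality, the change in value satisfies
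\[
\eps\,\big(W(\E[hA])-\E[hW(A)]\big)\ \le\ 0\,.
\]
Divide by $\eps$ and let $r\to0$.
\end{proof}

In particular, $W$ is not strictly concave between two points of $\Xi$. Therefore,
\begin{equation}\label{chord}
\text{for all $a,b\in\Xi$, there is $\xi\in[a,b]$ with }(b-a)^\top H(\xi)(b-a)\ \ge\ 0\,.
\end{equation}

\begin{proof}[Proof of (i)]
Fix $a_*\in\Xi$. Write $v=v^++v^-$ for the decomposition along the non-negative and negative eigenspaces of $H(a_*)$. By continuity, there are $\kappa,\kappa'>0$ such that
\begin{equation}\label{upper}
v^\top H(\xi)v\ \le\ \kappa'\|v^+\|^2-\kappa\|v^-\|^2
\end{equation}
for all $v$ and all $\xi$ in a ball $U$ around $a_*$. By \eqref{chord}, $\kappa\|a^--b^-\|^2\le\kappa'\|a^+-b^+\|^2$ for $a,b\in\Xi\cap U$. Thus, on $\Xi\cap U$, the component $a^-$ is a Lipschitz function of $a^+$. Extending this function gives the required graph.

Now let $\nu=\sup_Q\nu_+$. A Lipschitz graph of smaller dimension lies in one of dimension $\nu$. Hence, $\Xi\cap Q$ is covered by countably many open balls $U_k$ such that $\Xi\cap U_k$ lies in a $\nu$-dimensional Lipschitz graph $\Sigma_k$. We can choose the radii so that $\PP(A\in\partial U_k)=0$. The sets $U_k'=U_k\setminus\bigcup_{j<k}\overline{U_j}$ are open and disjoint, so $\bigcup_k(\Sigma_k\cap U_k')$ is the required manifold.
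\end{proof}

\begin{proof}[Proof of (iii)]
The set $\Xi$ is closed. If it is unbounded, take $a_n\in\Xi$ with $\|a_n\|\to\infty$ and $a_n/\|a_n\|\to\theta$. Let $\eps,R_0$ be as in the definition of concavity along rays. Let $\cC$ be an open convex cone around $\theta$ in which any two vectors make an acute angle with cosine above $1-\eps$. Pick $a\in\Xi\cap\cC$ with $\|a\|>R_0$, and then $b=a_n$ so far out that $b-a\in\cC$. Every $\xi\in[a,b]$ lies in $\cC$ and has $\|\xi\|\ge\|a\|$. Thus, $(b-a)^\top H(\xi)(b-a)<0$, contrary to \eqref{chord}.
\end{proof}

\section{A Convex Potential}\label{sec:foc}

From now on, the hypotheses of Theorem~\ref{det} are in force. Let $(X,A)$ be optimal, let $\Gamma$ be the support of its law, and define
\[
T_a(x)\ =\ W(a)+\nabla W(a)\cdot(x-a),\qquad C(a)\ =\ \conv\{x:\ (x,a)\in\Gamma\}\,.
\]

\begin{lemma}[First order condition]\label{foc}
For $x\in C(a)$, $y\in C(b)$ and $t\in[0,1]$,
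\begin{equation}\label{two}
W((1-t)x+ty)\ \le\ (1-t)T_a(x)+tT_b(y)\,.
\end{equation}
\end{lemma}

\begin{proof}
As $T_a$ and $T_b$ are affine, it suffices to show that $W(\sum t_kx_k)\le\sum t_kT_{a_k}(x_k)$ for convex combinations of points $(x_k,a_k)\in\Gamma$. Repeat the operation above, with $N_k=\{\|(X,A)-(x_k,a_k)\|<r\}$ in \eqref{weight}. The symbol $*$ decodes to $\E[hX]$, while a surviving code now decodes to
\[
A_\eps\ =\ A-\eps\,\frac{\E[h(X-A)|A]}{1-\eps\,\E[h|A]}\,.
\]
Both $h$ and $h(X-A)$ are bounded and vanish when $A$ is outside a fixed ball. Hence, the new value is
\[
\eps W(\E[hX])+\E[(1-\eps h)W(A_\eps)]
\ =\ \E[W(A)]+\eps\big(W(\E[hX])-\E[hT_A(X)]\big)+O(\eps^2)\,.
\]
Optimality gives $W(\E[hX])\le\E[hT_A(X)]$. Let $r\to0$.
\end{proof}

Put
\[
V(a)\ =\ \{v:\ a+v,\ a-v\in C(a)\},\qquad \Lambda(a)\ =\ \bigcup_{n\ge1}nV(a)\,.
\]
The set $V(a)$ is convex and symmetric. Thus, $\Lambda(a)$ is a linear subspace if $a\in C(a)$, and is empty otherwise. Since $\Gamma$ is closed, the graphs of $C$, $V$ and $\Lambda$ are $\sigma$-compact.

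By the separation theorem, the mean of a probability measure lies in the relative interior of the convex hull of its support, and in every open convex set of full measure. Applying this to the law of $X$ given $A$, we get
\begin{equation}\label{inner}
A\in C(A)\cap\cX\quad\text{and}\quad X-A\in\Lambda(A)\qquad\text{almost surely.}
\end{equation}

If $a\in C(a)$, put $x=a$ in \eqref{two} and differentiate at $t=0$. This gives $T_a(y)\le T_b(y)$ for $y\in C(b)$. By \eqref{inner}, such points $a$ are dense in $\Xi$. Therefore, the lower semicontinuous convex function
\[
u\ =\ \sup_{a\in\Xi}T_a
\]
equals $T_b$ on $C(b)$ for every $b$. Let $\Omega$ be the set of interior points of $\{u<\infty\}$ at which $u$ is differentiable. The {\it face} of $x\in\Omega$ is the closed convex set
\[
F(x)\ =\ \{y:\ u(y)=u(x)+\nabla u(x)\cdot(y-x)\}\,.
\]
For $x,x'\in\Omega$, we have $x'\in F(x)$ if and only if $\nabla u(x')=\nabla u(x)$. Since $u(X)=T_A(X)<\infty$ and $p$ has a density,
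\begin{equation}\label{grad}
X\in\Omega,\qquad \nabla u(X)=\nabla W(A),\qquad C(A)\subset F(X)\qquad\text{almost surely.}
\end{equation}

\section{Why Is Randomization Unnecessary?}\label{sec:pure}

If $\nabla W$ is injective, \eqref{grad} already determines $A$ from $X$. In general, it leaves the choice of a branch in \eqref{branches}. The next lemma provides the room to make that choice deterministically. It holds for any convex function $u$.

\begin{lemma}[Measurable sets span their faces]\label{faces}
Let $E\subset\Omega$ be measurable. Then $F(x)\subset\aff(E\cap F(x))$ for Lebesgue-almost every $x\in E$.
\end{lemma}

\begin{proof}
By inner regularity, we may assume that $E$ is compact. If the inclusion fails at $x$, then $F(x)$ has points outside $\aff(E\cap F(x))$ arbitrarily close to $x$. So, some rational ball $B$ in the interior of $\{u<\infty\}$ satisfies
\begin{equation}\label{bad}
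B\cap F(x)\ne\emptyset,\qquad B\cap\aff(E\cap F(x))=\emptyset\,.
\end{equation}
Fix $B$. As $\nabla u$ is continuous on $E$, the points $x\in E$ satisfying \eqref{bad} form a difference of two $\sigma$-compact sets. It suffices to show that they include no compact set $K$ of positive volume. Given such a $K$, choose $t\in(0,1)$ so small that
\begin{equation}\label{small}
\vol\big(((1-t)K+tB)\setminus K\big)\ <\ (1-t)^L\vol(K)\,.
\end{equation}
This is possible because the left side tends to zero with $t$, by the compactness of $K$.

For each $n$, list a finite $1/n$-net of $B$. For $x\in K$, let $y_n(x)$ be the first point of the net that minimizes $u(y)-\nabla u(x)\cdot y$ over the net. We claim that
\[
S_n(x)\ =\ (1-t)x+t\,y_n(x)
\]
is injective on $K$. Take $x\ne x'$ and put $\Delta=\nabla u(x)-\nabla u(x')$. If $\Delta=0$, then $y_n(x)=y_n(x')$, so $S_n(x)\ne S_n(x')$. If $\Delta\ne0$, then $x'\notin F(x)$, so $\Delta\cdot(x-x')>0$. Adding the two minimality inequalities gives $\Delta\cdot(y_n(x)-y_n(x'))\ge0$, and again $S_n(x)\neq S_n(x')$.

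On each of finitely many Borel pieces of $K$, the map $S_n$ is a homothety of ratio $1-t$. Hence, $\vol(S_n(K))=(1-t)^L\vol(K)$, and \eqref{small} gives $x_n\in K$ with $S_n(x_n)\in K$. Along a subsequence, $x_n\to x\in K$ and $y_n(x_n)\to y\in B$. By continuity, $(1-t)x+ty\in K$, and $y$ minimizes $u(y)-\nabla u(x)\cdot y$ over $B$. As $B$ meets $F(x)$, this means that $y\in F(x)$. Thus, both $x$ and $(1-t)x+ty$ lie in $E\cap F(x)$. Their affine hull contains $y$, contrary to \eqref{bad}.
\end{proof}

By Lemma~\ref{exist} and the Krein--Milman theorem, the set of optimal laws has an extreme point. We now let $(X,A)$ have such a law.

\begin{proposition}[Extreme optimizers are deterministic]\label{pure}
The output $A$ is almost surely a Borel function of $X$.
\end{proposition}

\begin{proof}
Put $Y=\nabla u(X)$. By \eqref{branches}, \eqref{inner} and \eqref{grad}, there is a least index $I$ with $A=G_I(Y)$, and $A\in F(X)$. Let $\pi_i(x)=\PP(I=i|X=x)$. If the claim fails, there are $i\ne j$, $\delta>0$ and a Borel set $E\subset\Omega$ with $p(E)>0$ such that, for $x\in E$, we have $\pi_i(x),\pi_j(x)\ge\delta$, and $G_i(\nabla u(x))$, $G_j(\nabla u(x))$ are distinct points of $F(x)$.

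Let $\mu_q$ be the restriction to $E$ of the law of $X$ given $Y=q$. After deleting a $p$-null set from $E$, every $x\in E$ lies in $\supp\mu_{\nabla u(x)}$. Consequently, $E\cap F(x)\subset\supp\mu_{\nabla u(x)}$. Apply Lemma~\ref{faces} to $E\cap B$ for every rational ball $B$. Since $F(x)\ne\{x\}$, almost no $x\in E$ is isolated in $E\cap F(x)$. Thus, $\mu_Y$ has infinite support with positive probability. By countability, there are disjoint rational balls $B_1,\ldots,B_{L+2}$ such that, with positive probability, $\mu_Y$ charges all of them.

The $L+2$ vectors $\int_{B_k}(1,x)\,\mu_q(dx)\in\R^{L+1}$ satisfy a linear relation. Gaussian elimination provides a unit vector of coefficients $(c_k(q))_k$ that is Borel in $q$. Define
\[
\eta(x)\ =\ \delta\sum_k c_k(\nabla u(x))\,{\bf 1}_{E\cap B_k}(x)\,.
\]
Then $|\eta|\le\delta{\bf 1}_E$, $\E|\eta(X)|>0$, and $\E[\eta(X)(1,X)|Y]=0$. Replace $(\pi_i,\pi_j)$ by $(\pi_i\pm\eta,\pi_j\mp\eta)$. For bounded Borel $\varphi$, this changes $\E[\varphi(A)(1,X)]$ by
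\[
\pm\,\E\big[\big(\varphi(G_i(Y))-\varphi(G_j(Y))\big)\,\eta(X)\,(1,X)\big]\ =\ 0\,.
\]
So, both replacements preserve the law of $A$ and the constraint \eqref{unbiased}. They give two distinct optimal laws whose average is the law of $(X,A)$, contradicting extremality.
\end{proof}

\section{What Do the Pools Look Like?}\label{sec:pools}

\subsection{Defining the Autoencoder Pointwise}

Let $M(x)=\{a\in\Xi:\ T_a(x)=u(x)\}$ and $\cX_0=\{x\in\cX:\ M(x)\ne\emptyset\}$. The graph of $M$ is closed. Since $A\in M(X)$ almost surely, $p(\cX_0)=1$.

If $\Xi$ is compact, the supremum defining $u$ is attained, so $\cX_0=\cX$. Suppose instead that $p$ has full support and there are finitely many $G_i$, all continuous. Then $u$ is finite on a dense subset of $\cX$, and hence on $\cX$. Given $x\in\cX$, take $x_n\to x$ and $a_n\in M(x_n)\cap\cX$. The subgradients $\nabla W(a_n)$ are bounded, so the $a_n$ are bounded by \eqref{branches}. Any limit point lies in $M(x)$, and again $\cX_0=\cX$.

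To break ties, fix a total order on $\R^L$ in which $\cX$ precedes its complement and every nonempty closed set has a first element. Let $\alpha(x)$ be the first element of $M(x)$.\footnote{Order the points lexicographically by $(\|a\|+1/\operatorname{dist}(a,\R^L\setminus\cX),\|a\|,a_1,\ldots,a_L)$, with $1/0=\infty$. This strict order and the graph of $M$ are $\sigma$-compact sets. Hence, $\alpha$ has a Borel graph and is Borel.} For $x\neq y$,
\begin{equation}\label{segment}
\alpha(x)\in M(y)\quad\Longrightarrow\quad\alpha(z)=\alpha(x)\ \text{ for all }z\in[x,y)\,.
\end{equation}
Indeed, $u=T_{\alpha(x)}$ on $[x,y]$ by convexity. An affine minorant of $u$ that touches it inside this segment must also touch it at $x$. Thus, $\alpha(x)\in M(z)\subset M(x)$.

By Proposition~\ref{pure}, $A=\cA(X)$ for a Borel map $\cA$. For $p$-almost every $x$, we have $x\in\Omega$ and $\cA(x)\in M(x)\cap\cX$. At all other points of $\cX_0$, reset $\cA(x)=\alpha(x)$. Then $\nabla W\circ\cA=\nabla W\circ\alpha$ throughout $\cX_0$, because both equal $\nabla u$ on $\cX_0\cap\Omega$.

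\subsection{Convexity and the Projection Property}

\begin{proof}[Proof of (2)]
The vector $\nabla W(\alpha(x))$ is a subgradient of $u$ at $x$, and any selection of subgradients is monotone.
\end{proof}

\begin{proof}[Proof of (1)]
If $\nabla W(\alpha(x))=\nabla W(\alpha(y))$, then $T_{\alpha(x)}$ and $T_{\alpha(y)}$ have the same slope and both support $u$, so they coincide. Hence, $\alpha(x)$ and $\alpha(y)$ both lie in $M(x)\cap M(y)$, which forces $\alpha(x)=\alpha(y)$. The level sets of $\nabla W\circ\cA$ are therefore those of $\alpha$ in $\cX_0$, and they are convex by \eqref{segment}.

The level set through $x\in\cX_0\cap\Omega$ lies in $F(x)$. By \eqref{segment}, it contains $\cX\cap[x,y)$ for each $y\in F(x)$. So, it has the same dimension as $F(x)$. We claim that
\begin{equation}\label{span}
\aff F(X)\ =\ A+\Lambda(A)\qquad\text{almost surely.}
\end{equation}
The inclusion $\supset$ follows from \eqref{grad}. For the converse, consider
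\[
E_i\ =\ \{x\in\cX_0\cap\Omega:\ \cA(x)=G_i(\nabla u(x)),\ \ x-\cA(x)\in\Lambda(\cA(x))\}\,.
\]
These sets cover $p$-almost every point. For $x\in E_i$, the map $\cA$ is constant on $E_i\cap F(x)$, so this set lies in $\cA(x)+\Lambda(\cA(x))$. Lemma~\ref{faces} now gives \eqref{span}.

Finally, \eqref{two} with $t=0$ gives $W(a+v)\le T_a(a+v)$ for $v\in V(a)$. Thus, $H(a)$ is negative semi-definite on $\Lambda(a)$, and $\dim\Lambda(a)\le\nu_-(a)$.
\end{proof}

\begin{proof}[Proof of (3)]
Wherever $\cA$ was not reset, $\cA(x)$ and $\alpha(x)$ are points of $\cX$ with the same gradient. Thus, $\cA=\alpha$ on $\cX_0$, and the level sets in (1) are the pools. By \eqref{inner}, almost surely $y=A-(X-A)/n$ lies in $C(A)$ for some $n$. Then $\alpha(X)=A\in M(y)$. Either $A=X$ or $A\in[X,y)$, so $\alpha(A)=A$ by \eqref{segment}.
\end{proof}

\subsection{The Dimensions Are Exact}

\begin{proof}[Proof of (4)]
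Fix $a_*\in\cX$ and decompose vectors according to $H(a_*)$, as before. By non-degeneracy, there are $r,\kappa,\kappa'>0$ such that \eqref{upper} and its counterpart
\begin{equation}\label{lower}
v^\top H(\xi)v\ \ge\ \kappa\|v^+\|^2-\kappa'\|v^-\|^2
\end{equation}
both hold for $\|\xi-a_*\|<2r$. Let $\Theta$ be any compact subset of $\{\|a-a_*\|<r\}$ with $\PP(A\in\Theta)>0$, and put
\[
J\ =\ \{(a,v):\ a\in\Theta,\ v\in V(a),\ \|v\|<r\}\,.
\]
For $(a,v),(b,w)\in J$, write $m=(a+b)/2$, $e=(a-b)/2$ and $d=(v-w)/2$. Apply \eqref{two} with $t=1/2$ to the points $a+v,\ b-w$, and then to $a-v,\ b+w$. The gradient terms cancel in the sum, leaving
\[
W(m+d)+W(m-d)\ \le\ W(m+e)+W(m-e)\,.
\]
After we subtract $2W(m)$, the two sides are averages of $d^\top Hd$ and $e^\top He$ along segments. By \eqref{upper} and \eqref{lower},
\[
\kappa\big(\|d^+\|^2+\|e^-\|^2\big)\ \le\ \kappa'\big(\|e^+\|^2+\|d^-\|^2\big)\,.
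\]
Thus, on $J$, the pair $(a,v)$ is a Lipschitz function of $(a^+,v^-)\in\R^{\nu_+}\times\R^{\nu_-}=\R^L$. Taking $v=w=0$ also shows that $a^+$ determines $a$.

Let $S$ be the $\sigma$-compact set of these pairs $(a^+,v^-)$. By \eqref{inner}, almost surely on $\{A\in\Theta\}$, we have $X=a+nv$ for some $(a,v)\in J$ and some integer $n$. So, countably many Lipschitz images of $S$ cover a set of positive $p$-measure, which forces $\vol(S)>0$. By Fubini's theorem, there is a set of values $a^+$ of positive $\nu_+$-dimensional measure over which the sections of $S$ have positive $\nu_-$-dimensional measure. Hence, $\Theta$ has positive $\nu_+$-dimensional Hausdorff measure, and it contains a point $a$ with $\dim\Lambda(a)\ge\nu_-$.

Every Borel set of outputs of positive probability contains such a $\Theta$, for some $a_*$. This proves the claim on Hausdorff measure. It also shows that the Borel set $\{a:\dim\Lambda(a)<\nu_-\}$ has probability zero. Part (1) and \eqref{span} now give the dimension of the level sets, and Theorem~\ref{main}(i) gives the matching upper bound for $\Xi\cap\cX$.
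\end{proof}

\end{document}
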